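# THE SHARP LAST-ITERATE RATE OF THE RELAXED PERTURBED EXTRAGRADIENT METHOD FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed perturbed extragradient method solves a variational inequality by projecting onto approximations $C_k$ of the feasible set. Gibali's convergence theorem for it assumes inverse strong monotonicity, nested sets and summable errors, and gives no rate. We bound the residual of the last iterate for monotone $L$-Lipschitz operators, every step size below $1/L$, all relaxation parameters in $(0,1]$, and arbitrary closed convex sets $C_k$ inside a fixed compact convex set. If the Hausdorff errors are at most $h\le 1$ and the relaxation parameters add up to $T$, the squared residual is $O\big(1/(1+T)+h\log(2+\min\{T,1/h\})\big)$, uniformly in the dimension. For every such step size and relaxation sequence, this order is attained in high dimension by an affine operator and nested sets. The upper bound also holds for Gibali's second method when the operator is inverse strongly monotone.

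**Keywords.** Extragradient method; Hausdorff distance; Last-iterate convergence; Perturbed feasible set; Variational inequality.

**2020 Mathematics Subject Classification.** 47H05, 47H14, 47J20, 65K15.

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be non-empty, closed and convex. The Variational Inequality Problem (VIP) for a mapping $\mathscr F$ asks for a point

$$x^*\in C\quad\text{with}\quad\langle\mathscr F(x^*),x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$

For any $\tau>0$, its solution set $\mathrm{Sol}(\mathscr F,C)$ is the zero set of the residual

$$r(x):=\|x-P_C(x-\tau\mathscr F(x))\|.$$

Censor, Gibali and Reich [3] replaced the projections onto $C$ in Korpelevich's extragradient method [9] by projections onto approximating sets $C_k$. Gibali [5] added relaxation parameters $\alpha_k$. His main result [5, Theorem 3.2] gives convergence when $\mathscr F$ and $\mathscr F\circ P_C(I-\tau\mathscr F)$ are inverse strongly monotone, $C_k\subseteq C_{k+1}\subseteq C$, $\sum\alpha_k(1-\alpha_k)=\infty$, and $\sum\alpha_kd_\gamma(C_k,C)<\infty$ for all $\gamma$. Here $d_\gamma$ measures the distance between the projections.

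For monotone Lipschitz operators, exact projections and $\alpha_k=1$, the rate $r(x^N)^2=O(1/N)$ is due to Gorbunov, Loizou and Gidel [7] without constraints and to Cai, Oikonomou and Zheng [2] with constraints. See [6] for the lower bound and [14] for adaptive steps. These upper bounds rest on a residual that does not increase from one step to the next. With summable errors, Dong et al. [4] obtain a rate for averaged iterates. Le, Mordukhovich and Théra [10] treat non-summable errors in related methods by regularizing the problem.

Last-iterate rates with errors are known for nonexpansive mappings [1, 11]; for instance, [1] retains the exact rate for errors $O(k^{-p})$ with $p>1$. However, the extragradient mapping need not be nonexpansive. Moreover, a Hausdorff error $h$ can move a projection by an amount of order $\sqrt h$, as happens when a cap is cut from a disc.

Put $t_k=\sum_{i<k}\alpha_i$ and $h_k=d_H(C_k,C)$. For monotone $L$-Lipschitz $\mathscr F$, $\tau L<1$ and uniformly bounded sets, Theorem 3.1 shows that

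$$r(x^N)^2=O\Big(\frac1{1+t_N-t_m}+\sum_{k=m}^{N-1}\frac{\alpha_kh_k}{1+t_N-t_k}\Big),\qquad0\le m<N.$$

Neither nestedness nor summability is assumed. To our knowledge, the bound for general $\alpha_k$ is new even when $C_k=C$. In the setting of [5], with monotonicity and Lipschitz continuity in place of the two inverse strong monotonicity conditions, it gives $r(x^N)^2=o(\log t_N/t_N)$ (Corollary 3.2). Theorem 3.2 gives a matching lower bound for errors $h_k\le h$. We do not optimize the constants or claim sharpness in a fixed dimension.

Two ideas are borrowed. Monteiro and Svaiter [12] interpreted an extragradient step as an inexact proximal step. The moving comparison point of Lemma 2.1 adapts a device of Zamani and Glineur [15] for the subgradient method, whose last iterate also loses a logarithm [8, 13]. The main additional ingredient is Proposition 3.1, which controls the proximal error by comparing the run with its own time shifts.

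Section 2 collects notation and the comparison lemma. Section 3 contains the upper and lower bounds, and Section 4 treats the second algorithm of [5].

## 2. Preliminaries

Write $\mathrm{NCCS}(\mathbb R^n)$ for the non-empty, closed and convex subsets of $\mathbb R^n$, and $N_C(z)$ for the normal cone of such a set $C$ at $z\in C$. Then $z=P_C(x)$ if and only if $x-z\in N_C(z)$. If $\nu\in N_C(z)$, then

$$\langle\nu,z-p\rangle\ge-\|\nu\|\operatorname{dist}(p,C)\qquad\forall p\in\mathbb R^n.\tag{2.1}$$

The Hausdorff distance is denoted by $d_H$, and $d_\gamma(C,C'):=\sup_{\|x\|\le\gamma}\|P_Cx-P_{C'}x\|$.

**Definition 2.1.** A mapping $F$ is *monotone* on $X$ if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in X$. It is *$\mu$-inverse strongly monotone* ($\mu$-ISM) if this product is at least $\mu\|Fx-Fy\|^2$, where $\mu>0$. In that case it is $1/\mu$-Lipschitz.

Throughout, $\alpha_k\in(0,1]$ and $t_k=\sum_{i<k}\alpha_i$.

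**Lemma 2.1.** *Let $X$ be convex and $\rho>0$. Let $W:X\to\mathbb R^n$ satisfy $(I-W)(X)\subseteq X$, $Wx^*=0$ and*

$$2\langle Wq-Wq',q-q'\rangle\ge(1+\rho)\|Wq-Wq'\|^2\qquad\forall q,q'\in X.\tag{2.2}$$

*Suppose that points $x^k\in X$ satisfy $x^{k+1}=x^k-\alpha_kR_k$ and*

$$2\langle R_k-Wq,x^k-q\rangle\ge(1+\rho)\|R_k-Wq\|^2-\varepsilon_k(q)\qquad\forall q\in X.\tag{2.3}$$

*Fix $N$ and $\Lambda\ge1$, and put $u_k=\Lambda+t_N-t_k$. Then there are $q^k\in X$, with $q^0=x^*$, such that $V_k:=\rho\|Wq^k\|^2+\|x^k-q^k\|^2/u_k$ satisfies*

$$V_{k+1}+\frac{\rho\alpha_k}{u_k}\|R_k-Wq^k\|^2\le V_k+\frac{\alpha_k}{u_k}\varepsilon_k(q^k),\qquad k<N.\tag{2.4}$$

*Moreover, $\|Wx^N\|^2\le(2/\rho+8\Lambda)V_N$.*

*Proof.* Put $\theta=\alpha_k/u_k$ and $w_k=Wq^k$, and define

$$q^{k+1}=(1-\theta)(q^k-\alpha_kw_k)+\theta x^{k+1}\in X.$$

With $g=x^k-q^k-\alpha_k(R_k-w_k)$ we have $x^{k+1}-q^{k+1}=(1-\theta)g$ and $q^{k+1}-q^k=\theta g-\alpha_kw_k$. By (2.3),

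$$\|g\|^2\le\|x^k-q^k\|^2-\rho\alpha_k\|R_k-w_k\|^2+\alpha_k\varepsilon_k(q^k).$$

By (2.2), with $\delta=w_{k+1}-w_k$,

$$\alpha_k(\|w_{k+1}\|^2-\|w_k\|^2)\le2\theta\langle\delta,g\rangle-\rho\|\delta\|^2\le\theta^2\|g\|^2/\rho.$$

These inequalities give (2.4), because $\theta^2/\alpha_k+(1-\theta)^2/u_{k+1}=1/u_k$. The last assertion holds because $W$ is $2$-Lipschitz. □

## 3. The relaxed perturbed extragradient algorithm

The following is [5, Algorithm 3.2]. We also allow $\alpha_k=1$, which gives the method of [3].

**Algorithm 3.1.**

**Step 0:** Choose $x^0$ and $\tau>0$, and set $k=0$.

**Step 1:** Compute

$$y^k=P_{C_k}(x^k-\tau\mathscr F(x^k)),\qquad z^k=P_{C_k}(x^k-\tau\mathscr F(y^k)),$$

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kz^k.$$

**Step 2:** Increase $k$ by one and repeat Step 1.

**Condition 3.1.** The sets $C,C_k\in\mathrm{NCCS}(\mathbb R^n)$ and the point $x^0$ lie in a compact convex set $X$.

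**Condition 3.2.** The mapping $\mathscr F$ is monotone and $L$-Lipschitz on $X$, and $\kappa:=\tau L<1$.

Under these conditions (1.1) has a solution. We put

$$h_k=d_H(C_k,C),\qquad M=\operatorname{diam}X+\tau\max_X\|\mathscr F\|.$$

### 3.1. Rate of convergence

Assume Conditions 3.1 and 3.2, and write $F=\tau\mathscr F$. The letter $c$ denotes positive absolute constants, and $K$ denotes constants depending only on $\kappa$. Both may change from line to line. Define

$$R_k=x^k-z^k,\qquad d_k=z^k-y^k,\qquad\nu_k=R_k-Fy^k,$$

$$e_k=\langle Fx^k-Fy^k,d_k\rangle,\qquad\eta_k=e_k-\|d_k\|^2,\qquad H_k=2Mh_k,$$

$$\Gamma_{kj}=\langle R_k-R_j,y^k-y^j\rangle+\eta_k+\eta_j+H_k+H_j.$$

Note that $\nu_k\in N_{C_k}(z^k)$ and $\|\nu_k\|\le M$. For $q\in X$, let $Jq$ be the fixed point of the contraction $p\mapsto P_C(q-Fp)$ of $C$, and put $W=I-J$. Then $W$ vanishes on $\mathrm{Sol}(\mathscr F,C)$, and $r(q)\le2\|Wq\|$.

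**Lemma 3.1.**

(i) *$0\le\langle\nu_k,d_k\rangle\le\eta_k$ and $\|d_k\|^2\le e_k\le K\|R_k\|^2$.*

(ii) *$\Gamma_{kj}\ge\langle Fy^k-Fy^j,y^k-y^j\rangle+\max\{0,\langle\nu_j,d_k\rangle\}\ge0$.*

(iii) *Inequalities (2.2) and (2.3) hold with $\rho=(1-\kappa)/4$ and*

$$\varepsilon_k(q)=2H_k+2\min\{e_k,\|Wq\|^2/(1-\kappa)\}.$$

*Proof.* (i) The vector $\nu'=x^k-y^k-Fx^k$ belongs to $N_{C_k}(y^k)$. Hence $\langle\nu',d_k\rangle\le0\le\langle\nu_k,d_k\rangle$, while $\langle\nu_k-\nu',d_k\rangle=\eta_k$. It follows that

$$\|d_k\|^2\le e_k\le\kappa\|R_k+d_k\|\|d_k\|.\tag{3.1}$$

Thus $\|d_k\|\le\kappa\|R_k\|/(1-\kappa)$, which gives the last bound.

(ii) Put $n_j(p)=\langle\nu_j,y^j-p\rangle+\eta_j+M(h_j+h_k)$, and define $n_k$ symmetrically. By (i) and (2.1), $n_j\ge0$ on $C_k$ and $n_k\ge0$ on $C_j$. Now use

$$\Gamma_{kj}=\langle Fy^k-Fy^j,y^k-y^j\rangle+n_k(y^j)+n_j(y^k),\qquad n_j(y^k)=n_j(z^k)+\langle\nu_j,d_k\rangle.$$

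(iii) With $p=Jq$ and $w=Wq$ we have $w-Fp\in N_C(p)$ and $\|w-Fp\|\le M$. Monotonicity of $F+N_C$ shows that $W$ is $1$-ISM, which gives (2.2). By (i) and (2.1),

$$\langle R_k-w,y^k-p\rangle\ge\langle\nu_k,y^k-p\rangle+\langle w-Fp,p-y^k\rangle\ge-\eta_k-H_k.\tag{3.2}$$

Put $\Theta=\|R_k-w+d_k\|^2+\|d_k\|^2$, so that $\Theta\ge\frac12\|R_k-w\|^2$. Since $x^k-q=(y^k-p)+(R_k-w+d_k)$, we get

$$2\langle R_k-w,x^k-q\rangle\ge\|R_k-w\|^2+\Theta-2e_k-2H_k.$$

This proves (2.3) with the first entry of the minimum. For the second entry, (3.1) gives

$$2e_k\le\kappa\Theta+2\|w\|\|d_k\|\le\frac{1+\kappa}2\Theta+\frac{2\|w\|^2}{1-\kappa}.\qquad\square$$

The next lemma refines (3.1) by subtracting from $R_k$ a mean velocity of the run. It will be applied with an earlier index $i$ and a later index $j$.

**Lemma 3.2.** *Let $s_1,s_2\ge\sigma\ge1$ and $\theta\in(0,1]$. For any indices $i,k,j$, put $\xi^-=(y^i-y^k)/s_1$ and $\xi^+=(y^k-y^j)/s_2$. Then*

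$$e_k\le\|d_k\|\Big(\kappa\|R_k+d_k-\xi^-\|+\|\xi^--\xi^+\|+2\theta\|d_k\|+\frac{\|R_k-R_j\|}\sigma\Big)+\frac{\Gamma_{ki}+\Gamma_{kj}}{\theta\sigma}.$$

*Proof.* Write $y=y^k$ and $d=d_k$. The points $p=y+\xi^-$ and $p'=y+\theta d$ lie in $X$. By Lipschitz continuity,

$$e_k\le\kappa\|R_k+d-\xi^-\|\|d\|+\langle Fp-Fp',d\rangle+\theta\|d\|^2.\tag{3.3}$$

Monotonicity at $p,p'$ and the bound $\|Fy-Fp'\|\le\theta\|d\|$ give

$$\theta\langle Fp-Fp',d\rangle\le\langle Fp-Fy,\xi^-\rangle+\langle Fy-Fp',\xi^+\rangle+\theta\|d\|\|\xi^--\xi^+\|.\tag{3.4}$$

Since $p$ lies on the segment $[y,y^i]$,

$$\langle Fp-Fy,\xi^-\rangle\le\langle Fy^i-Fy,\xi^-\rangle\le\Gamma_{ki}/\sigma.$$

Since $p'-y^j=s_2\xi^++\theta d$, monotonicity at $p',y^j$ gives

$$s_2\langle Fy-Fp',\xi^+\rangle\le\langle Fy-Fy^j,y-y^j\rangle+\theta\langle Fp'-Fy^j,d\rangle.$$

We have $Fy-Fy^j=R_k-R_j-\nu_k+\nu_j$ and $\langle\nu_k,d\rangle\ge0$. By Lemma 3.1(ii), the right side is therefore at most

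$$\Gamma_{kj}+\theta^2\|d\|^2+\theta\|R_k-R_j\|\|d\|.$$

Substitute these bounds in (3.4), and the result in (3.3). □

From now on, $R,d,e,\eta,H$ also denote the step functions equal to $R_k,d_k,e_k,\eta_k,H_k$ on $[t_k,t_{k+1})$.

**Proposition 3.1.** *There are constants $S$ and $K$, depending only on $\kappa$, such that for $0\le a<b\le T:=t_N$,*

$$\int_a^be\le K\Big(\int_a^bH+\chi(a)+\chi(b)\Big),\qquad\chi(a):=\int_{[0,T]\cap[a-S-1,\,a+S+1]}\|R\|^2.$$

*Proof.* The number $S\ge9$ is fixed at the end; until then $K$ may depend on it. Since $e\le K\|R\|^2$, we may round $a$ and $b$ inward to grid points $t_k$. Call the resulting half-open interval $I$, and put

$$E=\int_Ie,\qquad Z=\int_IH+\int_{\{t\in I:\ \operatorname{dist}(t,\partial I)\le S\}}\|R\|^2.$$

It suffices to prove $E\le KZ$.

*Step 1: Notation.* Redefine $R,d,e,\eta,H$ to be zero outside $I$. Unmarked integrals and the $L^2$-norm $\|\cdot\|_2$ are taken over $t\in\mathbb R$. Thus $\int\eta=E-\|d\|_2^2\ge0$.

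Let $\beta(t)=1-(t-t_k)$ on each step $[t_k,t_{k+1})\subseteq I$, and let $\beta=1$ elsewhere. Let $x(t)$ interpolate the iterates on $I$, with $\dot x=-R$ on $\mathbb R$. Then $y:=x-\beta R-d$ equals $y^k$ on the $k$th step of $I$.

For $0<s\le S$, write $\Delta_sf(t)=f(t)-f(t-s)$ and put

$$v_s^-(t)=\frac1s\int_{t-s}^tR,\qquad v_s^+(t)=v_s^-(t+s),\qquad\varphi_s^\pm=R-v_s^\pm,$$

$$\zeta_s(t)=(\beta\varphi_s^-+d)(t)-(\beta\varphi_s^++d)(t-s).$$

Direct substitution gives

$$-\Delta_sy=(s+\Delta_s\beta)v_s^-+\zeta_s.\tag{3.5}$$

The maps $R\mapsto v_s^\mp$ have Fourier multipliers $\mathsf m(\pm s\omega)$, where $\mathsf m(\omega)=(1-e^{-\mathrm i\omega})/(\mathrm i\omega)$. The quantity $|1-\mathsf m(\omega)|$ is even and comparable to $\min\{1,|\omega|\}$. Also $|\mathsf m(\omega)-\mathsf m(-\omega)|\le4\min\{|\omega|,1/|\omega|\}$. With $P:=\|\varphi_S^-\|_2^2=\|\varphi_S^+\|_2^2$, Plancherel's theorem gives

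$$\|\Delta_sR\|_2^2+\|\varphi_s^\pm\|_2^2\le cP,\qquad\int_0^S\|v_s^--v_s^+\|_2^2\,\frac{ds}s\le cP.\tag{3.6}$$

In particular, $\|\zeta_s\|_2^2\le c(P+E)$.

*Step 2: Comparison with a time shift.* Define

$$\Gamma_s(t)=\langle\Delta_sR,\Delta_sy\rangle(t)+(\eta+H)(t)+(\eta+H)(t-s).$$

This is nonnegative if $t,t-s\in I$, by Lemma 3.1(ii), and zero if neither point is in $I$. In the remaining case, $[t-s,t]$ contains an endpoint of $I$. Since

$$\|\Delta_sy(t)\|\le\int_{t-s}^t\|R\|+K\big(\|R(t)\|+\|R(t-s)\|\big),$$

the negative part of $\Gamma_s$ has integral at most $KZ$.

Let $3\le s\le S$. By (3.5),

$$Q:=\langle\Delta_sR,\Delta_sy+\zeta_s\rangle=-(s+\Delta_s\beta)\langle\Delta_sR,v_s^-\rangle.$$

We have $\int\langle\Delta_sR,v_s^-\rangle=0$, because $\Delta_sR=s\dot v_s^-$ and $v_s^-$ has compact support. As $|\Delta_s\beta|\le1$, it follows that $\int Q\le(s-1)^{-1}\int|Q|$. Put $\Phi(s)=\int\langle\Delta_sR,\zeta_s\rangle$. Expressing $Q$ through $\Gamma_s$ and using (3.6), we obtain

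$$\frac12\int|\Gamma_s|+\Phi(s)\le2\int\eta+\frac cs(P+E)+KZ.\tag{3.7}$$

Since $|\Phi(s)|\le c(P+E)$, this also gives

$$\int|\Gamma_s|\le c(P+E)+KZ.\tag{3.8}$$

*Step 3: Averaging over the shift.* A change of variable shows that

$$\Phi(s)=\sum_\pm\int\langle R(t)-R(t\pm s),(\beta\varphi_s^\pm+d)(t)\rangle\,dt.$$

Also $R-R(\cdot\pm s)=\partial_s(s\varphi_s^\pm)$ in $L^2$. Hence

$$\Phi=f+g+s(f/2+g)',\qquad f(s):=\sum_\pm\int\beta\|\varphi_s^\pm\|^2,\quad g(s):=\sum_\pm\int\langle\varphi_s^\pm,d\rangle.\tag{3.9}$$

By (3.6), $0\le f\le cP$ and $|g|+|g+sg'|\le c\sqrt{PE}$.

On a step of $I$ we have $\beta-\frac12\ge\dot\psi$, where $\psi(t)=\frac12(t-t_k)(t_{k+1}-t)\in[0,\frac18]$. Inside that step, $\|\dot\varphi_s^\pm(t)\|=\|R(t)-R(t\pm s)\|/s$. Integration by parts on each step therefore gives

$$f(s)\ge\frac12\sum_\pm\|\varphi_s^\pm\|_2^2-\frac{cP}s.\tag{3.10}$$

Multiply (3.7) by $s$ and integrate over $[3,S]$. Since $s(f+sf'/2)=(s^2f/2)'$, (3.9) and (3.10) yield $P\le c(E+\sqrt{PE}+P/S)+KZ$. Thus, once $S$ exceeds an absolute constant,

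$$P\le cE+KZ.\tag{3.11}$$

Next let $\ell=\frac12\log S$, and let $\mathbb E$ denote the mean over $s\in[\sqrt S,S]$ with respect to $ds/(\ell s)$. The derivative term in (3.9) has mean at most $c(P+E)/\ell$ in absolute value. By (3.10),

$$f+g\ge\frac12\sum_\pm\|\varphi_s^\pm+d\|_2^2-\|d\|_2^2-\frac{cP}s.$$

By (3.6), $\mathbb E\|\varphi_s^+-\varphi_s^-\|_2^2\le cP/\ell$. Averaging (3.7) now gives

$$\mathbb E\|\varphi_s^-+d\|_2^2+\|d\|_2^2\le2E+c(P+E)/\sqrt\ell+KZ.\tag{3.12}$$

*Step 4: Conclusion.* If $t-s,t,t+s\in I$, apply Lemma 3.2 to the steps containing these times, with

$$s_1=s+\Delta_s\beta(t),\quad s_2=s+\Delta_s\beta(t+s),\quad\sigma=s-1,\quad\theta=s^{-1/2}.$$

By (3.5), $\xi^-=v_s^-(t)+\zeta_s(t)/s_1$ and $\xi^+=v_s^+(t)+\zeta_s(t+s)/s_2$. At the other points of $I$, use $e\le K\|R\|^2$. Integrating and using (3.6) and (3.8), we get

$$E\le\frac\kappa2\big(\|\varphi_s^-+d\|_2^2+\|d\|_2^2\big)+\|d\|_2\|v_s^--v_s^+\|_2+c(P+E)/\sqrt s+KZ.$$

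Take the mean and apply (3.6), (3.12) and (3.11). The result is

$$E\le(\kappa+c/\sqrt\ell)E+KZ.$$

Choose $S$ so large that $c/\sqrt\ell\le(1-\kappa)/2$. □

We can now prove the main result.

**Theorem 3.1.** *Assume Conditions 3.1 and 3.2, and let $\alpha_k\in(0,1]$ be arbitrary. There is a constant $K$, depending only on $\tau L$, such that the iterates of Algorithm 3.1 satisfy*

$$r(x^N)^2\le K\Big(\frac{\|x^m-x^*\|^2}{1+t_N-t_m}+M\sum_{k=m}^{N-1}\frac{\alpha_kh_k}{1+t_N-t_k}\Big)\tag{3.13}$$

*for all $0\le m<N$ and $x^*\in\mathrm{Sol}(\mathscr F,C)$.*

*Proof.* After shifting the index we may assume $m=0$. Apply Lemma 2.1 with the data of Lemma 3.1(iii). The number $\Lambda\ge1$ is chosen at the end, and until then $K$ does not depend on it. Put $T=t_N$ and

$$B=\frac{\|x^0-x^*\|^2}{u_0}+\sum_{k<N}\frac{\alpha_kH_k}{u_k},\qquad Y=\sum_{k:\ t_{k+1}\le T-\Lambda}\frac{\alpha_ke_k}{u_k}.$$

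For the indices occurring in $Y$, use $\varepsilon_k(q^k)\le2H_k+2e_k$. For the other indices, use $\varepsilon_k(q^k)\le2H_k+KV_k$; over these, $\sum\alpha_k/u_k\le(\Lambda+1)/\Lambda\le2$. The discrete Gronwall inequality applied to (2.4) gives

$$\max_{k\le N}V_k+\sum_{k<N}\frac{\alpha_k}{u_k}\|R_k-Wq^k\|^2\le K(B+Y).\tag{3.14}$$

Let $u(t)=\Lambda+T-t$, so that $u\le u_k\le2u$ on the $k$th step. Since $u\ge\Lambda$ and $\int_0^Tu^{-2}\le1/\Lambda$, (3.14) implies

$$\int_0^T\frac{\|R\|^2}{u^2}\le\frac K\Lambda(B+Y).\tag{3.15}$$

Taking $q=x^*$ in (2.3) and telescoping gives $\rho\int_0^T\|R\|^2\le\|x^0-x^*\|^2+2\int_0^TH$. Hence $\chi(0)/u_0\le KB$.

If $T\le\Lambda$, then $Y=0$. Otherwise,

$$Y\le\int_0^{T-\Lambda}\frac eu=\frac1{u_0}\int_0^{T-\Lambda}e+\int_0^{T-\Lambda}\frac1{u(a)^2}\Big(\int_a^{T-\Lambda}e\Big)da.$$

The weights on the right have total mass $1/(2\Lambda)$. Extend each integral of $e$ up to $b\in[T-\Lambda,T]$, apply Proposition 3.1, and average over $b$. Since $u(b)\le2\Lambda$, we obtain

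$$Y\le K\Big(\int_0^T\frac Hu+\frac{\chi(0)}{u_0}+\int_0^T\frac\chi{u^2}\Big)\le KB+K\int_0^T\frac{\|R\|^2}{u^2}.$$

The last step uses Fubini's theorem and $u(t)\le(S+2)u(a)$ for $|t-a|\le S+1$. By (3.15), $Y\le KB+KY/\Lambda$. Fix $\Lambda=\max\{1,2K\}$. Then $Y\le KB$, and (3.14) and Lemma 2.1 give $r(x^N)^2\le4\|Wx^N\|^2\le KB$. This implies (3.13). □

For $T>0$ and $h\in(0,1]$, put

$$\mathcal E(T,h)=\frac1{1+T}+h\log\big(2+\min\{T,1/h\}\big).$$

**Corollary 3.1.** *Assume Conditions 3.1 and 3.2.*

(i) *If $h_k\le h\le1$ for $k<N$, then $r(x^N)^2\le K(1+M)^2\mathcal E(t_N,h)$.*

(ii) *If $\inf\alpha_k>0$ and $h_k=O(k^{-p})$ with $p>0$, then $r(x^N)^2=O(N^{-1}+N^{-p}\log N)$.*

*Proof.* We have $\sum_{k=m}^{N-1}\alpha_k/(1+t_N-t_k)\le\log(1+t_N-t_m)$. For (i), take $m=0$ if $t_N\le1/h$, and otherwise choose $m$ with $1/h\le t_N-t_m\le1+1/h$. For (ii), take $m=\lfloor N/2\rfloor$. □

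In the setting of [5], compactness is not needed. The convergence assertion below comes from the usual quasi-Fejér argument; the new part is the rate.

**Corollary 3.2.** *Let $C_k\subseteq C_{k+1}\subseteq C$ belong to $\mathrm{NCCS}(\mathbb R^n)$, and let $x^0\in C_0$. Let $\mathscr F$ be monotone and $L$-Lipschitz on $C$, with $\tau L<1$ and $\mathrm{Sol}(\mathscr F,C)\ne\emptyset$. Suppose that $\sum\alpha_k=\infty$ and $\sum\alpha_kd_\gamma(C_k,C)<\infty$ for every $\gamma$. Then the iterates of Algorithm 3.1 converge to a solution, and $r(x^N)^2=o(\log t_N/t_N)$.*

*Proof.* Repeat the proof of Lemma 3.1(iii) with $q=p=x^*$ a solution. Since $y^k\in C$, (3.2) holds with $\|\nu_k\|\operatorname{dist}(x^*,C_k)$ in place of $H_k$. Hence

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+2\alpha_k\|\nu_k\|\operatorname{dist}(x^*,C_k).$$

As $x^0\in C_k$, we have $\|y^k-x^0\|\le\|x^k-Fx^k-x^0\|$ and $\|\nu_k\|\le\|x^k-Fy^k-x^0\|$. Thus $\|\nu_k\|=O(1+\|x^k-x^*\|)$, and $\|x^k-x^*\|$ converges for every solution $x^*$.

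Intersect all the sets with a large closed ball centered at $x^0$. This changes neither the iterates nor their residuals. Each $P_{C_k}$ maps the ball into itself, so the new Hausdorff errors satisfy $h_k\le d_\gamma(C_k,C)$ for a fixed $\gamma$. They are non-increasing and $\sum\alpha_kh_k<\infty$, so $t_kh_k\to0$.

In (3.13) with $m=0$, the indices with $t_k<t_N/2$ contribute $O(1/t_N)$, and the others contribute $o(\log t_N/t_N)$. This proves the rate. Every cluster point is therefore a solution, and convergence follows. □

**Remark 3.1.** The step range in [5, Theorem 3.2] is printed as $\tau<1/\mu$ for a $\mu$-ISM mapping. We read it as $\tau<\mu=1/L$, as in [5, Theorem 3.1]. Indeed, for $C=\mathbb R$, $\mathscr F(x)=x/\mu$ and $\tau=\mu$, the extragradient mapping is the identity.

### 3.2. Sharpness of the rate

**Theorem 3.2.** *For every $\kappa\in(0,1)$ there is $c_\kappa>0$ with the following property. Given $N\ge1$, parameters $\alpha_k\in(0,1]$ and $h\in(0,1]$, there exist a dimension $n$, an affine $1/\kappa$-ISM mapping $\mathscr F$, compact convex sets $C_0\subseteq\dots\subseteq C_N=C=X$ with $h_k\le h$, and $x^0\in C_0$, such that for $\tau=1$ we have $M\le5$ and Algorithm 3.1 gives*

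$$r(x^N)^2\ge c_\kappa\,\mathcal E(t_N,h).$$

*Proof.* Put $T=t_N$. We construct a product $B$ of convex blocks and an affine mapping $G$ acting blockwise. In each block we prescribe $x^0,y^k,z^k$ and set $x^{k+1}=(1-\alpha_k)x^k+\alpha_kz^k$. The *defects*

$$f_k'=y^k-x^k+Gx^k,\qquad f_k''=z^k-x^k+Gy^k$$

will then be realized by projections. Call a step *free* in a block if both defects vanish there.

*Step 1: A free disc.* Identify $\mathbb R^2$ with $\mathbb C$. For $j\ge1$ put $\omega_j=\kappa2^{-j-1}$ and $\lambda_j=\frac\kappa24^{-j}+\mathrm i\omega_j$. Then $|\lambda_j|^2\le\kappa\operatorname{Re}\lambda_j$, so multiplication by $\lambda_j$ is $1/\kappa$-ISM. Since also $\operatorname{Re}(\lambda_j^2)\le0$, a free step satisfies

$$|y^k|,|z^k|\le|x^k|,\qquad|x^{k+1}|\ge(1-\alpha_k4^{-j})|x^k|.$$

Hence free steps of total relaxation at most $4^j$ preserve a fraction $\exp(-2)$ of the modulus. On a disc centered at zero, the residual at $x$ is $|\lambda_jx|\ge\omega_j|x|$.

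The first block is the unit disc with $G=\lambda_j$, where $j\ge1$ is least with $4^j\ge T$. Start at $1$ and use only free steps. The final squared residual in this block is at least $c\kappa^2/(1+T)$.

*Step 2: Driven discs.* Let $j_1$ be the largest integer with $4^{j_1}\le\min\{T,1/h\}$, and let $j_0$ be a large absolute constant. If $j_1<j_0$, omit the blocks of Steps 2 and 3. Put $\delta=\sqrt h/6$, and let $\delta_1\le\delta$ be a small absolute multiple of $\kappa\delta$.

For $j_0\le j\le j_1$, add the disc of radius $\delta_12^j$, with $G=\lambda_j$ and $x^0=0$. Define

$$\xi_j(t)=\delta_12^{-j}(t-T+4^j)_+\exp(-\mathrm i\omega_jt),\qquad0\le t\le T.$$

Set $y^k=z^k=\xi_j(t_k)$ while $t_k<T-4^{j-1}$, and use free steps afterwards. We have $|\xi_j|\le\delta_12^j$, $|\dot\xi_j|\le\delta_1$ and, with an absolute implied constant,

$$\xi_j(t_{k+1})-\xi_j(t_k)=-\mathrm i\alpha_k\omega_j\xi_j(t_k)+O(\alpha_k\delta_12^{-j}).$$

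During the prescribed steps, $b_k=x^k-(1+\mathrm i\omega_j)\xi_j(t_k)$ therefore satisfies

$$b_{k+1}=(1-\alpha_k)b_k+O(\alpha_k\delta_12^{-j}),\qquad b_0=0.$$

So $|b_k|\le c\delta_12^{-j}$, and both defects have modulus at most $c\delta_12^{-j}$. They vanish unless $T-4^j<t_k<T-4^{j-1}$. Thus at most one disc has a non-zero defect at any step.

When the prescribed steps end, $|x^k|\ge\frac12\delta_12^j$, provided $j_0$ is large enough. By Step 1, each of these discs has final squared residual at least $c\kappa^2\delta_1^2$.

*Step 3: A block that makes the sets nested.* Add the cube $[0,3\delta]^{n_1}$, where $n_1=4^{j_1}+3$, with

$$(Gw)_l=\tfrac\kappa2(w_l-w_{l-1}),\qquad w_0:=3\delta.$$

This mapping is $\frac\kappa2$ times the identity minus a nonexpansive mapping, that is, $G=\frac\kappa2(I-\Sigma)$ with $\Sigma$ nonexpansive. Hence it is $1/\kappa$-ISM. Put

$$\sigma_k=3+\tfrac\kappa{72}(t_k-T+4^{j_1})_+,\qquad y_l^k=z_l^k=\delta P_{[0,3]}(\sigma_k-l),\qquad x^0=z^0.$$

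In the $\ell^1$-norm, $|z^{k+1}-z^k|_1\le\alpha_k\kappa\delta/24$. By induction, $|z^k-x^k|_1\le\kappa\delta/24$. Hence either defect $f$ of step $k$ satisfies $|f-Gz^k|_1\le\kappa\delta/12$ and $|f|_1\le2\delta$ in this block.

For $i\le k$, put $\pi_{ik}=\min\{1,\sigma_k-\sigma_i\}$. The vectors $-Gz^k$ and $z^k-z^i$ have nonnegative coordinates. At $l=\lfloor\sigma_k\rfloor-1$, these coordinates are $\kappa\delta/2$ and at least $\delta\pi_{ik}$, respectively. Also $|z^k-z^i|_\infty\le3\delta\pi_{ik}$. In this block, therefore,

$$\langle f,z^k-z^i\rangle\le-\tfrac\kappa4\delta^2\pi_{ik}.$$

The driven disc adds at most $c\delta_1^2\pi_{ik}/\kappa$ to this product. This follows from the bounds in Step 2, because $\xi_j$ vanishes before time $T-4^{j_1}$. Moreover, $y^i=z^i$ in every block where $f\ne0$. By the choice of $\delta_1$, the full defects $f\in\{f_k',f_k''\}$ satisfy

$$\langle f,z^k-y^i\rangle=\langle f,z^k-z^i\rangle\le0\quad(i\le k),\tag{3.16}$$

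$$\langle f,z^k-p\rangle\le6\delta^2+c\delta_1^2\le h/2\quad(p\in B).\tag{3.17}$$

*Step 4: The sets.* Let $C=B\times[0,h]$ and $\mathscr F(p,v)=(Gp,1)$. Since $4^{j_1}\le1/h$, we have $\operatorname{diam}C\le3$ and $\|\mathscr F\|\le2$ on $C$. Define

$$C_k=\big\{(p,v)\in C:\ v\ge h/2+\langle f,z^i-p\rangle\ \text{ for }k\le i<N,\ f\in\{f_i',f_i''\}\big\}.$$

These sets increase with $k$. They contain $B\times\{h\}$ by (3.17), so $h_k\le h$.

By (3.16), $(y^k,h/2)$ and $(z^k,h/2)$ lie in $C_k$. The vectors $(-f_k',-1)$ and $(-f_k'',-1)$ are normal to $C_k$ at these points, respectively. Thus these are exactly the two projections computed from $(x^k,h/2)$. Also $(x^0,h/2)\in C_0$, since $x^0$ and $z^0$ differ only in the free disc.

Adding the squared residuals of the discs and of the last coordinate gives

$$r(x^N,h/2)^2\ge\frac{c\kappa^2}{1+T}+c\kappa^4h\,(j_1-j_0+1)_++\frac{h^2}4.$$

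If $j_1\ge j_0$, this proves the claim. Otherwise $\min\{T,1/h\}<4^{j_0}$. Then the right side is at least $c\kappa^2$, while $\mathcal E(T,h)$ is bounded by an absolute constant. □

## 4. The second relaxed perturbed algorithm

The second method of [5] uses the step

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kU_k^2x^k,\qquad U_k:=P_{C_k}(I-\tau\mathscr F).\tag{4.1}$$

Monotonicity alone is insufficient for it [5, Example 4.1]. For ISM mappings, Lemma 2.1 applies directly, over the whole step range of [5, Theorem 4.1].

**Theorem 4.1.** *Assume Condition 3.1. Let $\mathscr F$ be $\mu$-ISM on $X$, let $0<\tau<2\mu$, and let $\alpha_k\in(0,1]$. Then the iterates (4.1) satisfy (3.13), with $K$ depending only on $\tau/\mu$.*

*Proof.* Put $U=P_C(I-\tau\mathscr F)$, $W=I-U^2$ and $\rho=\frac12\big(1-\frac\tau{2\mu}\big)$. For $x,q\in X$, let $\delta=(x-U_kx)-(q-Uq)$. Applying (2.1) to both projections gives

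$$\langle\delta,U_kx-Uq\rangle\ge\tau\langle\mathscr Fx-\mathscr Fq,x-q-\delta\rangle-2Mh_k\ge-\frac\tau{4\mu}\|\delta\|^2-2Mh_k.$$

Consequently,

$$\|U_kx-Uq\|^2\le\|x-q\|^2-2\rho\|\delta\|^2+4Mh_k.\tag{4.2}$$

Using (4.2) twice proves (2.3) with $R_k=x^k-U_k^2x^k$ and $\varepsilon_k=8Mh_k$. The case $C_k=C$ proves (2.2). Lemma 2.1, started at index $m$ with $\Lambda=1$, now bounds $\|Wx^N\|^2$ by the right side of (3.13).

Finally, put $a=x-Ux$ and $b=Ux-U^2x$. Inequality (4.2) with $C_k=C$ and $q=Ux$ gives $2\rho\|a-b\|^2\le\langle a-b,a+b\rangle$. Since $a+b=Wx$, we obtain

$$r(x)=\|a\|\le\frac12\Big(1+\frac1{2\rho}\Big)\|Wx\|.\qquad\square$$
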